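# When Drivers Prefer Monopoly in the Gig Economy: An Exact Criterion for a Fixed Driver Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rideshare platforms compete for passengers through rates and for drivers through commissions. Koirala and Laine showed that, with two platforms, linear waiting costs and a fixed pool of drivers acting collectively, the drivers cannot gain by splitting between platforms. We determine exactly when this preference for monopoly holds. We allow any number of platforms with a common smooth increasing marginal waiting cost $m$, a smooth outside option, and all rates at or above the one at which a monopolist serves everybody. For a fixed pool we give a necessary and sufficient condition. In particular, the preference holds for all convex outside options, wait multipliers and pool sizes if and only if $xm'(x)$ is nondecreasing. Even when it fails, the best monopoly gives a fixed pool at least half of its optimal earnings, and this bound is tight. If the fixed pool is replaced by the matching constraint of the original model, the preference fails for every such $m$. Platforms nevertheless earn zero in every pure equilibrium, where for two platforms under the matching constraint we assume a power waiting cost.

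## 1. Introduction

A rideshare platform sells trips that it does not itself provide. It attracts passengers with low rates and short waits, and it shortens waits by attracting drivers, who can usually switch apps at will. Whether these drivers gather on one platform or spread over several determines whether the market tips, and so affects how hard platforms must bid for labor.

Koirala and Laine (2024a) study this question in a game where platforms move first, drivers second and passengers last. Their Theorem 1 says that *drivers prefer monopoly*: no division of the drivers between two platforms pays more than the better of the two undivided allocations. Their explanation of low wages through collusion rests on this theorem.

Their proof locates the vertex of a quadratic in one variable, so it needs two platforms and linear costs. It also freezes the total number of drivers. The model's matching constraint, that drivers may not outnumber passengers, is not imposed on the allocations being compared. In this paper we find out which of these restrictions matter.

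Our contributions, all under the smoothness and monotonicity conditions of Assumption 1, are the following.

1. For a fixed pool and rates obeying the lower bound used by Koirala and Laine, we give a necessary and sufficient condition for drivers to prefer monopoly among any number of platforms (Theorem 1).
2. In that setting, the preference holds for all convex outside options, wait multipliers and pool sizes exactly when $xm'(x)$ is nondecreasing (Theorem 2). This contains the original theorem and adds a bound on the loss from splitting. If every wait term of the original model is raised to a power $k$, the preference holds exactly when $k\ge1$.
3. With a fixed pool, the best monopoly always gives drivers at least half of their optimum, and one half is tight (Theorem 3).
4. Under the matching constraint, monopoly guarantees no positive fraction of the optimum. For the original duopoly, with distinct rates at which each platform can operate alone, we find exactly which wages make splitting strictly better (Theorem 4).
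5. Platform profits are zero in every pure equilibrium under either supply rule. For two platforms under the matching constraint we assume a power waiting cost, which includes the original model (Theorem 5).

Section 2 reviews related work, Section 3 recalls the modelling framework and Section 4 states the model. Section 5 contains the results and proofs, and Section 6 concludes.

## 2. Literature Review

### 2.1. Ridesharing Competition

Bryan and Gans (2019) and Bernstein et al. (2021) study multi-homing between competing platforms. Bai and Tang (2022) ask when two on-demand platforms can both be profitable. Wu et al. (2020) obtain tipping when workers and customers move in sequence. Competition between intermediaries for both suppliers and buyers goes back at least to Stahl (1988).

The closest work is Koirala and Laine (2024a). We take from it the model, the notion of preference for monopoly and the distinction between double-sided and single-sided collusion. That paper also argues that competition removes all profit, but the argument uses the preference for monopoly. Our proof of Theorem 5 does not. Koirala and Laine (2024b) simulate learning algorithms in a spatial version of the model, with a fixed total supply in place of the matching constraint.

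### 2.2. Capacity Allocation under Congestion

Our drivers divide capacity among parallel congested services. For parallel links with affine delays, Bhaskar et al. (2013) show that a designer minimizing equilibrium delay can spend the whole budget on one link. Our objective is instead a sum of flows with arbitrary nonnegative weights. Chau et al. (2014) give sufficient conditions for a provider to gain from dividing capacity into priced classes. Their users differ in sensitivity to congestion and their provider sets the prices, whereas our drivers take prices as given. We know of no earlier necessary and sufficient condition for the problem studied here.

We use several standard tools: the convex program of Beckmann et al. (1956), supporting lines, sparsity of the vertices of a polytope, and Bertrand outbidding.

## 3. Mathematical Program Networks (MPNs)

An MPN (Laine, 2024) is a directed graph whose nodes are optimization problems. A node optimizes while anticipating the optimal reactions of its descendants, and nodes that cannot reach one another move simultaneously. We use global optimality at every node, as in the definitions of rational choice in Koirala and Laine (2024a).

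## 4. Model

There are $n\ge2$ platforms, a unit mass of passengers and an outside option such as public transit. Trips have unit length. Our notation is:

- $r_i$ and $c_i$: the rate and commission of platform $i$, together called its *offer*;
- $g\ge0$: the gas cost, and $w_i=c_i-g$: the net wage;
- $a_i\ge0$ and $p_i\ge0$: the masses of drivers and passengers on platform $i$;
- $P=\sum_i p_i$: the mass of passengers served by the platforms;
- $\lambda>0$: the wait multiplier.

Platform $i$ is *active* if $p_i>0$. Its *load* is then $p_i/a_i$.

### 4.1. Passenger's Problem

Let $\lambda m(x)$ be the marginal waiting cost at load $x$. Let $v(P)$ be the marginal cost of the outside option when the platforms serve $P$ passengers.

**Assumption 1.** The function $m:[0,\infty)\to[0,\infty)$ is continuous and unbounded, satisfies $m(0)=0$, and is $C^1$ with $m'>0$ on $(0,\infty)$. The function $v:[0,1]\to\mathbb R$ is continuous, and is $C^1$ with $v'<0$ on $(0,1)$.

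This assumption holds throughout. Passengers solve the strictly convex program

$$\min_{p\ge0,\ P\le1}\ \sum_{i:\,a_i>0}\left(r_ip_i+\lambda a_i\int_0^{p_i/a_i}m(s)\,ds\right)+\int_P^1v(s)\,ds, \tag{1}$$

with $p_i=0$ whenever $a_i=0$. Suppose that each passenger's waiting cost is $\lambda\ell(x)$. Then $m=(x\ell)'$ describes passengers who choose collectively, and $m=\ell$ describes passengers who choose selfishly. The model of Koirala and Laine, with transit rate $r^p$, is the *linear model*

$$m(x)=2x,\qquad v(P)=r^p+2\lambda(1-P). \tag{2}$$

### 4.2. Driver's Problem

Drivers collectively choose $a$ to maximize $F=\sum_iw_ip_i$, anticipating (1). We consider two supply rules.

- **Fixed pool:** $\sum_ia_i\le A$, where $A\in(0,1]$ is given.
- **Matching constraint:** $\sum_ia_i\le P$.

We write both as $\sum_i a_i\le B$, with $B=A$ or $B=P$.

### 4.3. Platform's Problem

Platform $i$ chooses $r_i,c_i\ge0$ to maximize $\pi_i=(r_i-c_i)p_i$.

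When offers are treated as given, in Sections 5.1 and 5.2, we allow real rates. Only the differences $v-r_i$ matter there, so all rates can be made positive by adding one constant to them and to $v$.

### 4.4. MPN formulation

Each of the $n$ platform nodes has an edge to the driver node, and the driver node has an edge to the passenger node. Taking $n=2$, the linear model and the matching constraint gives the network of Koirala and Laine (2024a).

## 5. Equilibrium Analysis

**Definition 1 (Equilibrium).** A *response rule* selects an optimal driver allocation for each profile of offers. An *equilibrium* consists of a response rule and a pure Nash equilibrium of the resulting game between the platforms.

Statements about every equilibrium therefore hold however the drivers break ties.

### 5.1. Passenger's Rational Choice

For $\mu\le v(0)$ define

$$x_i(\mu)=m^{-1}\!\left(\frac{(\mu-r_i)_+}{\lambda}\right),\qquad d(\mu)=\begin{cases}v^{-1}(\mu),&\mu\ge v(1),\\ 1,&\mu<v(1).\end{cases}$$

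**Lemma 1.** *For each $a$ there is exactly one $\mu\le v(0)$, called the level of $a$, such that*

$$\sum_ia_ix_i(\mu)=d(\mu). \tag{3}$$

*The passengers choose $p_i=a_ix_i(\mu)$. The level is continuous and nonincreasing in $a$.*

*Proof.* Both sides of (3) are continuous in $\mu$. The left side is nondecreasing, vanishes for low $\mu$, and increases strictly wherever it is positive. The right side is nonincreasing, equals 1 for low $\mu$, and vanishes only at $v(0)$. Their difference thus has exactly one zero, and is negative below it and positive above it. The difference is continuous and nondecreasing in $a$, which gives the last claim.

Put $p_i=a_ix_i(\mu)$. If $a_i>0$, then $r_i+\lambda m(p_i/a_i)\ge\mu$, with equality when $p_i>0$. Also $\mu\le v(P)$, with equality when $P<1$. These are the optimality conditions of (1). ∎

Under either supply rule, the drivers' feasible set is therefore compact and contains $0$. An optimal allocation exists and pays at least zero.

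Under a fixed pool, let $Q_i$ be the mass that platform $i$ serves when it has all $A$ drivers. Call $y_i=Q_i/A$ its *monopoly load*. Call its rate *admissible* if

$$r_i\ge v(1)-\lambda m(1/A). \tag{4}$$

At equality a monopolist already serves every passenger. In the linear model, (4) is the bound $r_i\ge r^p-2\lambda/A$ of Koirala and Laine.

**Lemma 2.** *Let $\sum_ia_i\le A$.*

*(a) We have $p_i\le Q_i$, strictly if $i$ and some other platform are both active.*

*(b) If all rates are admissible, the level of $a$ is $v(P)$.*

*Proof.* (a) Let $\mu$ be the level of $a$, and let $\mu_i$ be the level of the monopoly on $i$. If $\mu\le\mu_i$, then $p_i\le a_iy_i\le Q_i$. If $\mu>\mu_i$, then $p_i\le P=d(\mu)\le d(\mu_i)=Q_i$. When $i$ and another platform are active, we have $y_i>0$, $a_i<A$ and $p_i<P$, so both bounds are strict.

(b) If $\mu<v(1)$, then (4) puts every load below $1/A$. This gives $P<1=d(\mu)$, contradicting (3). ∎

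### 5.2. Driver's Rational Choice

**Definition 2 (Preference for monopoly).** Drivers *prefer monopoly* in the fixed-pool market $(m,v,\lambda,A)$ if

$$\sum_iw_ip_i\le\max_iw_iQ_i$$

for all admissible rates, all net wages $w_i\ge0$ and all feasible allocations.

#### 5.2.1. The exact criterion

Write $M(u)=m(1/u)$ for $u>0$, and $M(u)=+\infty$ for $u\le0$. The argument $u$ is the number of drivers per passenger. For $0<z<1/A$, put

$$\varepsilon(z)=\frac{A\,|v'(Az)|}{\lambda\,m'(z)}.$$

**Theorem 1.** *For any $n\ge2$, drivers prefer monopoly in the fixed-pool market $(m,v,\lambda,A)$ if and only if*

$$v(Az)-v(Ay)\le\lambda\left[M\!\left(\frac1y+\varepsilon(z)\Big(\frac1y-\frac1z\Big)\right)-M\!\left(\frac1y\right)\right] \tag{5}$$

*for all $0<z<1/A$ and $0<y\le1/A$.*

*Proof.* The map $\rho(y)=v(Ay)-\lambda m(y)$ is a decreasing bijection from $(0,1/A]$ onto the admissible rates below $v(0)$. By Lemma 1, a platform with rate $\rho(y)$ has monopoly load $y$. A platform with rate at least $v(0)$ is never active.

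Fix $z$ and write $\varepsilon=\varepsilon(z)$. Let $X(y)$ be the load, at level $v(Az)$, of a platform with rate $\rho(y)$. Thus

$$\lambda m(X(y))=\big[\lambda m(y)+v(Az)-v(Ay)\big]_+. \tag{6}$$

We claim that (5) at $(y,z)$ is equivalent to

$$(1+\varepsilon)\frac{X(y)}y\le1+\varepsilon\frac{X(y)}z. \tag{7}$$

With $u=(1+\varepsilon)/y-\varepsilon/z$, inequality (7) reads $uX(y)\le1$. If $u\le0$, both (5) and (7) hold. If $u>0$, then (7) says that $m(X(y))\le M(u)$. Since $M(u)>0$, this is equivalent to (5) by (6).

**Sufficiency.** It is enough to prove that every feasible allocation satisfies

$$\sum_{i\text{ active}}\frac{p_i}{Q_i}\le1, \tag{8}$$

because $F=\sum_{i\text{ active}}(w_iQ_i)(p_i/Q_i)$.

The case $P=0$ is trivial. If $P=1$, the level is $v(1)$ and all loads are at most $1/A$. Every active platform must then have load exactly $1/A$. It therefore has rate $\rho(1/A)$ and $Q_i=1$, so (8) holds.

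If $0<P<1$, take $z=P/A$. By Lemma 2(b), each active platform has load $X(y_i)$. Multiply (7) at $y=y_i$ by $a_i/A$ and sum over the active platforms:

$$(1+\varepsilon)\sum_{i\text{ active}}\frac{p_i}{Q_i}\le1+\varepsilon\frac P{Az}=1+\varepsilon.$$

**Necessity.** Suppose that (7) fails at $(y,z)$, and put

$$E(s)=(1+\varepsilon)\frac{X(s)}s-1-\varepsilon\frac{X(s)}z,$$

so that $E(y)>0$. By (6), $X$ is $C^1$ near $z$, with $X(z)=z$ and $X'(z)=1+\varepsilon$. Hence $E(z)=E'(z)=0$.

For small $\alpha>0$, the inverse function theorem gives $s_\alpha=z+O(\alpha)$ with

$$\alpha X(y)+(1-\alpha)X(s_\alpha)=z.$$

Give platforms 1 and 2 the rates $\rho(y)$ and $\rho(s_\alpha)$, and allocate $\alpha A$ and $(1-\alpha)A$ drivers to them. By Lemma 1 the level is $v(Az)$. Therefore

$$(1+\varepsilon)\left(\frac{p_1}{Q_1}+\frac{p_2}{Q_2}-1\right)=\alpha E(y)+(1-\alpha)E(s_\alpha)=\alpha E(y)+o(\alpha),$$

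which is positive for small $\alpha$. Set $w_i=1/Q_i$ for $i=1,2$, and give any other platform the rate $v(0)$ and net wage zero. Every monopoly pays at most 1, and the split pays more than 1. ∎

#### 5.2.2. Convex outside options

Put $\eta(x)=xm'(x)$ and $\psi(t)=t\log t-t+1$. For $t>0$ we have $\psi(t)\ge0$, with equality only at $t=1$.

**Theorem 2.** *Let $n\ge2$ and let the pool be fixed. The following conditions on $m$ are equivalent.*

*(i) $\eta$ is nondecreasing on $(0,\infty)$.*

*(ii) Drivers prefer monopoly for every convex $v$, every $\lambda>0$ and every $A\in(0,1]$.*

*(iii) For some affine $v$, drivers prefer monopoly for every $\lambda>0$ and every $A\in(0,1]$.*

*Moreover, suppose that (i) holds, $v$ is convex and the rates are admissible. Then every feasible allocation with $0<P<1$ and loads $x_i$ satisfies*

$$\sum_{i\text{ active}}\frac{p_i}{Q_i}\le1-\frac1{1+\varepsilon(P/A)}\sum_{i\text{ active}}\frac{a_i}A\,\psi\!\left(\frac{x_i}{y_i}\right). \tag{9}$$

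*Proof.* Assume (i), and let $v$ be convex. Put $z=P/A$ and $\varepsilon=\varepsilon(z)$. For an active platform, (6) gives

$$\lambda\big(m(x_i)-m(y_i)\big)=v(Az)-v(Ay_i).$$

Thus $x_i-y_i$ and $y_i-z$ have the same sign, so either $z\le y_i\le x_i$ or $x_i\le y_i\le z$. In both cases (i) yields

$$m(x_i)-m(y_i)=\int_{y_i}^{x_i}\eta(s)\frac{ds}s\ge\eta(z)\log\frac{x_i}{y_i}.$$

Convexity gives $v(Az)-v(Ay_i)\le A|v'(Az)|(y_i-z)$. With $t_i=x_i/y_i$, these three relations imply

$$\log t_i\le\varepsilon\left(\frac{y_i}z-1\right).$$

Multiplying by $t_i$ and rearranging, we obtain

$$(1+\varepsilon)t_i+\psi(t_i)\le1+\varepsilon\frac{x_i}z.$$

Multiplying by $a_i/A$ and summing proves (9). This implies (8), whose cases $P=0$ and $P=1$ were settled above without using (5). Hence (i) implies (ii). Clearly (ii) implies (iii).

Now let $\lambda\to\infty$ in (5), holding $v,A,y,z$ fixed. Then $\varepsilon(z)\to0$ while $\lambda\varepsilon(z)$ stays constant. Since $M'(1/y)=-y^2m'(y)$, the limiting inequality is

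$$v(Az)-v(Ay)\le A|v'(Az)|\,\frac{\eta(y)}{\eta(z)}\,(y-z). \tag{10}$$

For affine $v$ this says that $(y-z)(\eta(y)-\eta(z))\ge0$. Under (iii), Theorem 1 gives this for all $y,z<1/A$ and all $A\in(0,1]$, which is (i). ∎

Condition (i) holds for every convex $m$. It also holds for every power $x^k$ with $k>0$, for $\log(1+x)$, and for positive combinations of these. The theorem of Koirala and Laine is the case $n=2$ of (ii) in the linear model.

Theorem 1 also decides cases in which $v$ is not convex.

**Corollary 1.** *Let $n\ge2$, $k>0$, and let the pool $A$ be fixed.*

*(a) Raise every wait term of the linear model to the power $k$, so that $m(x)=(k+1)x^k$ and $v(P)=r^p+\lambda(k+1)(1-P)^k$. For each $\lambda>0$, drivers prefer monopoly if and only if $k\ge1$.*

*(b) Let $m(x)=x^k$ and $v(P)=v_0-P^\gamma$ with $\gamma>0$. Drivers prefer monopoly for all $\lambda>0$ if and only if $\gamma\le k+1$.*

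*Proof.* (a) For $k\ge1$, apply Theorem 2. For $k<1$, take $y=1/A$ and $z=(1-t)/A$ in (5), and let $t\downarrow0$. The left side is $\lambda(k+1)t^k$. The increment $\varepsilon(z)(1/y-1/z)$ is $O(t^k)$ and tends to zero. The right side of (5) is therefore asymptotic to the right side of (10), and hence to

$$t\,|v'(1-t)|=k\lambda(k+1)t^k.$$

Since $k<1$, inequality (5) fails for small $t$.

(b) Here $M$ is convex, so the right side of (5) is at least that of (10). Thus (5) holds for all $\lambda$ exactly when (10) holds. With $h=y/z$, which ranges over $(0,\infty)$, inequality (10) becomes

$$\int_1^hs^{\gamma-1}\,ds\le h^k(h-1).$$

If $\gamma-1\le k$, the integrand is at most $h^k$ on $[1,h]$ when $h\ge1$, and at least $h^k$ on $[h,1]$ when $h<1$. The inequality follows. If $\gamma>k+1$, it fails for large $h$. ∎

Within family (a), the linear model thus lies exactly on the boundary of the region where drivers prefer monopoly.

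#### 5.2.3. The largest possible gain from splitting

**Lemma 3.** *Under either supply rule and for any offers, every optimal allocation is a convex combination of optimal allocations that have the same level and place drivers on at most two platforms.*

*Proof.* Let $a$ be optimal, with level $\mu$ and total $P$. It belongs to the polytope

$$\Big\{b\ge0:\ \sum_ib_ix_i(\mu)=P,\ \ \sum_ib_i\le B\Big\}.$$

By Lemma 1, every point of this polytope is feasible and has level $\mu$. The payoff on it is the linear function $\sum_iw_ix_i(\mu)b_i$. Hence $a$ is a convex combination of optimal vertices. There are only two constraints besides nonnegativity, so each vertex has at most two nonzero coordinates. ∎

**Theorem 3.** *Under a fixed pool, for any rates and any $w\ge0$, the optimal driver payoff is at most $2\max_iw_iQ_i$. For each $m$, $\lambda$ and $A$, no smaller constant holds for all $v$, even with two platforms and admissible rates.*

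*Proof.* The upper bound follows from Lemmas 3 and 2(a).

For tightness, let $0<\alpha<1$, $z=1/(2A)$ and $x_2=\alpha z$. Define $x_1$ by $\alpha x_1+(1-\alpha)x_2=z$. Then $x_1>x_2$ and $\alpha x_1\ge(1-\alpha)z$. Choose $v$ satisfying Assumption 1 with

$$v(0)-v(\tfrac12)\le\lambda\big[m((1+\alpha)x_2)-m(x_2)\big],\qquad v(\tfrac12)-v(\tfrac{1+\alpha}2)\ge\lambda m(x_1).$$

Set $r_i=v(\frac12)-\lambda m(x_i)$. Both rates exceed $v(1)$, so they are admissible. The allocation $(\alpha A,(1-\alpha)A)$ has level $v(\frac12)$ and loads $x_1,x_2$.

From $v(Ay_1)\ge r_1\ge v(\frac{1+\alpha}2)$ we get $y_1\le(1+\alpha)z$. From $\lambda m(y_2)\le v(0)-r_2$ we get $y_2\le(1+\alpha)x_2$. With $w_i=1/Q_i$, each monopoly pays 1, while the split pays

$$\alpha\frac{x_1}{y_1}+(1-\alpha)\frac{x_2}{y_2}\ge2\,\frac{1-\alpha}{1+\alpha}.$$

Let $\alpha\downarrow0$. ∎

#### 5.2.4. The matching constraint

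Under the matching constraint, a cheap platform with load above 1 creates room for drivers on an expensive platform with load below 1. The two can then be complements for the drivers. In this subsection, a *monopoly* is any feasible allocation that uses at most one platform.

**Theorem 4.** *Consider two platforms under the matching constraint.*

*(a) For every $m$, $v$ and $\lambda$, there are offers with $w\ge0$ at which every monopoly pays zero and some split pays a positive amount.*

*(b) In the linear model put $q_i=(r^p-r_i)/(2\lambda)$. Suppose that $0<q_2<q_1\le1$ and $w_1,w_2>0$. Let*

$$\Delta=q_1-q_2,\qquad K=\max_{q_2\le P\le q_1}P(1+q_2-P).$$

*Some split pays strictly more than every monopoly if and only if*

$$1-\frac{\Delta}{q_2(1+\Delta)}<\frac{w_1}{w_2}<\frac K{K+\Delta}. \tag{11}$$

*This interval always contains $q_2/q_1$.*

*Proof.* (a) Choose $r_2$ and $\mu$ with $v(0)-\lambda m(1)<r_2<\mu<v(0)$. Platform 2 has load below 1 at every level, so it cannot operate alone. However, $x_2(\mu)>0$. Choose $r_1$ so that $x_1(\mu)=2-x_2(\mu)$. The allocation $a_1=a_2=d(\mu)/2$ has level $\mu$, satisfies $a_1+a_2=P$, and gives $p_2>0$. Take $w_1=0<w_2$.

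(b) Lemma 2(b) with $A=1$ shows that every feasible allocation has level $v(P)$. The loads are therefore $x_i=1+q_i-P$. A nonzero feasible allocation needs some load to be at least 1, so $P\le q_1$. In the same way, the best monopoly on $i$ serves $q_i$ passengers and pays $w_iq_i$.

If $w_1\ge w_2$, no allocation pays more than $w_1q_1$, and (11) fails. Assume now that $\sigma=(w_2-w_1)/\Delta>0$. Allocations with $P\le q_2$ pay at most $w_2q_2$. For a given $P\in[q_2,q_1]$, drivers maximize $p_2$ subject to $p_1+p_2=P$ and $p_1/x_1+p_2/x_2\le P$. The solution is

$$p_1=\frac{P(P-q_2)x_1}\Delta,\qquad p_2=\frac{P(q_1-P)x_2}\Delta.$$

Its payoff $F(P)$ satisfies

$$F(P)-w_1q_1=(q_1-P)\big[\sigma P(1+q_2-P)-w_1\big],$$

$$F(P)-w_2q_2=(P-q_2)\big[w_2-\sigma P(1+q_1-P)\big].$$

Hence $\max F>w_1q_1$ exactly when $\sigma K>w_1$. Likewise, $\max F>w_2q_2$ exactly when $\sigma L<w_2$, where $L$ is the minimum of $P(1+q_1-P)$ on $[q_2,q_1]$. By concavity,

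$$L=\min\{q_2(1+\Delta),\,q_1\}=q_2(1+\Delta)<q_1.$$

The two conditions rearrange to (11).

Finally, $K>q_2$, because $P(1+q_2-P)$ has value $q_2$ and slope $1-q_2>0$ at $P=q_2$. Together with $L<q_1$, this places $q_2/q_1$ inside the interval. ∎

**Example.** In the linear model take $\lambda=5$, $r^p=12$, $g=1$, $(r_1,c_1)=(6,3)$ and $(r_2,c_2)=(10,7)$. The best monopoly on either platform pays $1.2$. The allocation $a=(0.2,0.2)$ induces $p=(0.24,0.16)$, at which all three marginal costs equal 18. It satisfies the matching constraint and pays $1.44$.

Moving all $0.4$ drivers to platform 2 would pay more, as the fixed-pool theorem predicts. That move attracts only $12/35<0.4$ passengers, so it is infeasible. The theorem of Koirala and Laine thus holds for the reduced problem they analyze, but does not carry over to the driver node of their network.

### 5.3. Platform's Rational Choice

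#### 5.3.1. Double-sided and single-sided collusion

The two patterns of coexistence that Koirala and Laine interpret as collusion are the only ones in the whole class of Theorem 2.

**Corollary 2.** *Suppose that the pool is fixed, $\eta$ is nondecreasing, $v$ is convex, the rates are admissible and $w\ge0$. At any optimal driver allocation, either all active platforms make the same offer, or all of them pay $c_i=g$.*

*Proof.* If $\max_iw_iQ_i=0$, every active platform has $w_i=0$, since it has $Q_i>0$. Otherwise, optimality forces equality in (8), and forces $w_iQ_i$ to be maximal for every active $i$.

If $P=1$, all active platforms have rate $\rho(1/A)$. If $P<1$, then (9) gives $x_i=y_i$, and (6) gives $y_i=P/A$. In both cases the active platforms have the same rate. They therefore have the same $Q_i$, and so the same $w_i$. ∎

#### 5.3.2. Perfect competition

When drivers prefer to split, one might expect differentiated platforms to sustain profits without colluding. We show that they cannot in the three cases of Theorem 5 below. Equilibrium profits are nonnegative, because a platform can always set $r_i=c_i$.

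**Lemma 4.** *Fix an equilibrium. Let $b$ be any allocation that is optimal for the equilibrium offers and has $b_i=0$. Then $\pi_i\ge(r_j-c_j)p_j(b)$ for every $j$ with $r_j>c_j$.*

*Proof.* The case $j=i$ is trivial. Otherwise, let $F$ be the optimal driver payoff, and let $i$ deviate to $(r_j,c_j+\delta)$ with $\delta>0$. Platforms $i$ and $j$ now have equal loads at every level, so moving drivers between them affects neither the level nor feasibility.

By starting from $b$ and moving the drivers of $j$ to $i$, the drivers can earn $F+\delta p_j(b)$. Conversely, take any response, and let $p_i'$ be the share of $i$ in it. Moving the drivers of $i$ to $j$ gives an allocation that was feasible before the deviation. The response therefore pays at most $F+\delta p_i'$.

Every optimal response thus has $p_i'\ge p_j(b)$. The deviation is not profitable, so letting $\delta\downarrow0$ gives the claim. ∎

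With $B=A$ or $B=P$ according to the supply rule, define

$$F^*=\sup_{0<P\le1}P\big[v(P)-g-\lambda m(P/B)\big]. \tag{12}$$

**Theorem 5.** *Every platform earns zero in every equilibrium in each of the following cases:*

*(I) $n\ge3$, under either supply rule;*

*(II) $n=2$, under a fixed pool;*

*(III) $n=2$, under the matching constraint, with $m(x)=Cx^k$ for some $C,k>0$.*

*In each case, if $M$ is convex and $F^*>0$, then an equilibrium exists and drivers earn exactly $F^*$ in every equilibrium.*

*Proof.* Consider an equilibrium with allocation $a$, level $\mu$ and driver payoff $F$. Suppose that $\pi=\max_i\pi_i>0$.

**CASE I.** By Lemma 3, $a=\sum_t\theta_tb^t$, where the weights $\theta_t$ are positive and sum to 1. Each $b^t$ is optimal, has level $\mu$, and omits some platform $i_t$. Let $j$ be any platform with $\pi_j=\pi$. Lemma 4 gives

$$\pi\ge\pi_{i_t}\ge(r_j-c_j)p_j(b^t)\quad\text{for every }t.$$

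The right side has weighted average $\pi$, so equality holds throughout. Thus every platform with profit $\pi$ is active in every $b^t$, and also $\pi_{i_1}=\pi$. This is impossible, because $b^1$ omits $i_1$.

In the two remaining cases both platforms are active. Indeed, deleting the drivers of an inactive platform preserves optimality, and Lemma 4 would then give that platform a positive profit.

**CASE II.** Let $\pi_j=\pi$, and let $i$ be the other platform. We first show that $w_j\ge0$. Otherwise $w_i>0$, since $F\ge0$. Withdrawing the drivers of $j$ would remove a loss and, by Lemma 1, would not lower $p_i$. This contradicts optimality.

Let $i$ deviate to $(r_j,c_j+\delta)$. A response serving $P'$ passengers in total pays $w_jP'+\delta p_i'$, where $p_i'\le P'\le Q_j$. The monopoly on $i$ attains both bounds, so every optimal response has $p_i'=Q_j$. Letting $\delta\downarrow0$ and using Lemma 2(a), we obtain $\pi_i\ge(r_j-c_j)Q_j>\pi$, a contradiction.

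**CASE III.** Copying a rival may now fail, because the rival's offer need not be viable alone. Instead we merge the two offers into one. Label the platforms so that $r_1\le r_2$, with $\pi_2>0$ if $r_1=r_2$. Put

$$s_i=\frac{p_i}P,\qquad u_i=\frac{a_i}{p_i},\qquad\bar u=s_1u_1+s_2u_2\le1,\qquad\bar w=s_1w_1+s_2w_2=\frac FP\ge0.$$

Then $r_i=\mu-\lambda M(u_i)$. Let $\bar r=\mu-\lambda M(\bar u)$. Since $M(u)=Cu^{-k}$ is decreasing and strictly convex,

$$s_1r_1+s_2r_2\le\bar r\le r_2,$$

and the first inequality is strict if $r_1<r_2$.

Let platform 1 deviate to rate $\bar r$ and net wage $\bar w+\delta$. Putting $a_1+a_2$ drivers on it is feasible, has level $\mu$, and pays $F+\delta P$. Take any optimal response, with shares $p_1',p_2'$ and level $\mu'$. We claim that $p_1'\ge P$.

Suppose first that $\bar u<1$. Before the deviation, small transfers of passengers in either direction at level $\mu$ were feasible. Optimality then gives $w_1=w_2=\bar w$. After the deviation, platform 1 has a strictly higher wage than platform 2, and at least as high a load at every level. Transferring passengers to it at a fixed level needs no extra drivers and raises the payoff. Hence $p_2'=0$ and $(\bar w+\delta)p_1'\ge(\bar w+\delta)P$, which proves the claim.

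Suppose next that $\bar u=1$. Below level $\mu$, both loads are now less than 1. The response is nonzero and feasible, so $\mu'\ge\mu$. An offer that needs $u$ drivers per passenger at level $\mu$ needs

$$T(u)=(u^{-k}+\tau)^{-1/k},\qquad\tau=\frac{\mu'-\mu}{\lambda C}\ge0,$$

drivers per passenger at level $\mu'$. The function $T$ is concave, because $T'(u)=(1+\tau u^k)^{-1-1/k}$ is nonincreasing.

Under the *original* offers, consider the shares $(s_1p_1',\,s_2p_1'+p_2')$ at level $\mu'$. The mass of drivers they require is

$$p_1'\big(s_1T(u_1)+s_2T(u_2)\big)+p_2'T(u_2)\le p_1'T(\bar u)+p_2'T(u_2)\le p_1'+p_2',$$

where the last step is the feasibility of the response. These shares were therefore attainable before the deviation, so $\bar wp_1'+w_2p_2'\le F$. The response pays at most $F+\delta p_1'$ and at least $F+\delta P$. This proves the claim.

Since $P(\bar r-g-\bar w)\ge\pi_1+\pi_2>0$, the deviator's margin is positive for small $\delta$. Letting $\delta\downarrow0$ gives

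$$\pi_1\ge P(\bar r-g-\bar w)\ge\pi_1+\pi_2.$$

If $r_1<r_2$, the last inequality is strict. If $r_1=r_2$, then $\pi_2>0$. Both alternatives are contradictions.

**Existence and driver earnings.** Let $M$ be convex and $F^*>0$. For any offers and any feasible allocation with $P>0$, Jensen's inequality and $\mu\le v(P)$ give

$$F+\sum_i\pi_i=\sum_{i\text{ active}}p_i\big[\mu-g-\lambda M(a_i/p_i)\big]\le P\big[v(P)-g-\lambda M(B/P)\big]\le F^*. \tag{13}$$

The supremum in (12) is attained at some $P^*>0$. Let $B^*$ be the corresponding value of $B$, and put $r^*=v(P^*)-\lambda m(P^*/B^*)>g$. A platform with rate $r^*$ that operates alone with $B^*$ drivers serves $P^*$ passengers.

Suppose that all platforms offer $(r^*,r^*)$. After any unilateral deviation, drivers can still earn $F^*$, and the other platforms earn zero. By (13) the deviator earns at most zero. This profile is therefore an equilibrium.

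In any equilibrium, (13) gives $F\le F^*$. If $F<F^*$, let a platform deviate to $(r^*,r^*-\delta)$, with $\delta>0$ so small that $F^*-\delta P^*>F$. Drivers can earn $F^*-\delta P^*$ on this platform, while a response that leaves it inactive pays at most $F$. The deviator is therefore active and earns a positive profit, contradicting the first part. ∎

**Corollary 3.** *In the linear model with the matching constraint, $n\ge2$ and $r^p>g$, an equilibrium exists. In every equilibrium, every active platform offers*

$$r_i=c_i=\max\left\{\frac{r^p+g}2,\ r^p-2\lambda\right\}.$$

*Proof.* The objective in (12) is $P(r^p-g-2\lambda P)$. Its unique maximizer is $P^*=\min\{1,(r^p-g)/(4\lambda)\}$, and $F^*>0$. By Theorem 5, an equilibrium exists and every equilibrium has equality throughout (13). Since $M$ is strictly convex and strictly decreasing, this forces $P=P^*$, $\mu=v(P^*)$ and load 1 on every active platform. Hence $r_i=r^p-2\lambda P^*$, and zero profit gives $c_i=r_i$. ∎

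## 6. Conclusion

For a fixed pool and admissible rates, inequality (5) decides whether drivers prefer monopoly, whatever the number of platforms. Required across all convex outside options, wait multipliers and pool sizes, it reduces to monotonicity of $xm'(x)$. When it fails, splitting at most doubles the earnings of a fixed pool. Under the matching constraint there is no such bound, even in the linear model.

The disappearance of profit under competition is more robust than the preference for monopoly. We proved it except for two platforms under the matching constraint with a waiting cost that is not a power. That case remains open. We have not treated mixed platform strategies, repeated play, or drivers who choose individually.

### 6.1. Managerial Implication

Under the matching constraint, drivers may rationally work for two platforms with different rates and different positive net wages. An absence of tipping is therefore not by itself evidence that wages are fixed at cost. Within this stylized model, profit is the more informative signal, since in the cases of Theorem 5 it cannot arise in a pure one-shot equilibrium. Corollary 3 also gives a benchmark for wage policy: in the linear model with $r^p>g$, the competitive commission is at least halfway from the gas cost to the transit rate.
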